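# Generalization in Grid Clustering via Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the generalization bound of Seldin and Tishby for multi-classification with grid clustering. Their theorem consists of two inequalities, one in terms of entropy and one in terms of mutual information. We prove a single inequality that implies both with the original constants. The proof compares a stochastic clustering with one that has the same marginals but ignores its input. It needs no PAC-Bayesian theorem, no estimate of multinomial coefficients, and no analysis of the entropy of a random partition. The only concentration result used is Hoeffding's lemma.

## 1. Introduction

Grid clustering makes prediction from categorical features feasible when most combinations of feature values are missing from the sample. The values of each feature are divided into clusters, and a prediction is attached to each cell of the resulting grid. A recommender system, for instance, may group its customers, group its products, and predict one rating for each pair of groups. A finer grid fits the sample better but leaves fewer observations per cell.

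Seldin and Tishby (2008, Theorem 3) quantified this tradeoff. They construct a combinatorial prior over hard partitions, bound it through the entropy of the cluster sizes, and study that entropy for a randomly drawn partition. The result is substituted into Occam's razor to get an entropy bound, and into the PAC-Bayesian theorem of Maurer (2004) to get a mutual information bound. The simplest treatment we know of is the later one in (Seldin, 2009; Seldin & Tishby, 2010). It handles the random partition by concavity of entropy, and it retains the combinatorial prior, the multinomial estimate, and Maurer's theorem.

Our main observation is that the prior never has to be constructed or evaluated. Suppose every value of a feature draws its cluster from the same marginal distribution. The divergence of the original clustering from this reference is exactly the mutual information term of the bound. The reference depends on the sample, but conditioned on the cluster sizes it is uniform. It therefore suffices to control one fixed average for each list of cluster sizes, and Markov's inequality does that.

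The ingredients are classical. Uniformity of an i.i.d. sequence given its type underlies the method of types and universal coding (Cover & Thomas, 1991; Shtarkov, 1987). Counting cluster sizes and disregarding cluster names both appear in (Seldin & Tishby, 2008). The use of an averaged posterior as a reference is discussed in (Catoni, 2007). We also tune one scalar by a union bound over finitely many values, a standard device (Langford & Caruana, 2001; Seldin et al., 2012; see also Rodríguez-Gálvez et al., 2024). Our contribution is to combine these into one short argument for both bounds.

## 2. A Brief Review of Two Basic Inequalities

Let $\mathcal H$ be a finite hypothesis space and let the loss take values in $[0,b]$. Write $L(h)$ for the expected loss of $h$ and $\hat L(h)$ for its average loss on an i.i.d. sample $S$ of size $N$. The normalized gap is
$$G(h)=\frac{\sqrt{2N}}{b}\big(L(h)-\hat L(h)\big).$$
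For a distribution $Q$ over $\mathcal H$, the quantities $L(Q)$, $\hat L(Q)$ and $G(Q)$ are the corresponding expectations over $h\sim Q$.

Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb E e^{\lambda(\mathbb EZ-Z)}\le e^{\lambda^2b^2/8}$ for every random variable $Z\in[0,b]$ and every real $\lambda$. Taking $\lambda=\frac tb\sqrt{8/N}$ and multiplying over the $N$ independent examples gives, for fixed $h$ and $t$,
$$\mathbb E_S\, e^{2tG(h)-t^2}\le 1. \tag{1}$$

The second tool is the change of measure inequality (Donsker & Varadhan, 1975). Let $f$ be a real function on $\mathcal H$, and let $R$ be a distribution that is positive wherever $Q$ is. With $D(Q\|R)=\mathbb E_Q\ln\frac{Q(h)}{R(h)}$, Jensen's inequality gives
$$\mathbb E_Q f-D(Q\|R)=\mathbb E_Q\ln\frac{R(h)e^{f(h)}}{Q(h)}\le\ln\mathbb E_R\, e^{f}. \tag{2}$$
This inequality is deterministic, so both $Q$ and $R$ may depend on the sample.

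## 3. A Formal Definition of the Classifiers

The setting is that of (Seldin & Tishby, 2008). Examples come from a distribution $p$ over $\mathcal X_1\times\dots\times\mathcal X_d\times\mathcal Y$, where $|\mathcal X_i|=n_i$ and $|\mathcal Y|=n_y$. A vector $\bar m=(m_1,\dots,m_d)$ with $1\le m_i\le n_i$ specifies the numbers of clusters. The grid then has $M=\prod_i m_i$ cells $\bar c=(c_1,\dots,c_d)$.

**Definition 1.** *A* hypothesis *$h\in\mathcal H_{\bar m}$ consists of maps $h_i:\mathcal X_i\to\{1,\dots,m_i\}$ and a label for each cell. On input $(x_1,\dots,x_d)$ it predicts the label of the cell $(h_1(x_1),\dots,h_d(x_d))$. A* randomized classifier *$Q=\{\{q_i(C_i|X_i)\}_{i=1}^d,\,q(Y|\bar C)\}$ is the distribution over $\mathcal H_{\bar m}$ that draws each $h_i(x)$ from $q_i(\cdot|x)$ and the label of each cell $\bar c$ from $q(\cdot|\bar c)$, all independently.*

Let $q_i(c)=\frac1{n_i}\sum_x q_i(c|x)$ be the marginal of $C_i$ when $X_i$ is uniform, and let $H_U(C_i)$ be its entropy. The corresponding mutual information is
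$$I_U(X_i;C_i)=\frac1{n_i}\sum_{x}D\big(q_i(\cdot|x)\,\|\,q_i(\cdot)\big).$$
As usual, $0\le I_U(X_i;C_i)\le H_U(C_i)\le\ln m_i$. We abbreviate
$$J(Q)=\sum_i n_iI_U(X_i;C_i).$$

## 4. Generalization Bound for Grid Clustering

This section states the bound and gives its complete proof.

**Theorem 1.** *Fix $p$, a loss with values in $[0,b]$, $N\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every randomized classifier $Q$, with any $\bar m$, satisfies*
$$L(Q)\le\hat L(Q)+b\sqrt{\frac{J(Q)+K}{2N}}, \tag{3}$$
*where*
$$K=\sum_i m_i\ln n_i+M\ln n_y-\ln\delta+\kappa,\qquad \kappa=\sum_i\frac{(\ln n_i+1)^2}{4}.$$

This $K$ is the constant of Theorem 3 in (Seldin & Tishby, 2008). The two assertions of that theorem are (3) with $J(Q)$ replaced by $\sum_i n_iH_U(C_i)$ and by $J(Q)+\frac12\ln(4N)$. Each replacement is at least $J(Q)$, so both assertions follow, and they hold on the same event.

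The proof rests on the following lemma.

**Lemma 1** (Averaging)**.** *Fix $\bar m$ and $\eta\in(0,1)$. For $h\in\mathcal H_{\bar m}$ let $f(h)$ depend only on $S$ and on the prediction rule computed by $h$, and suppose that $\mathbb E_Se^{f(h)}\le1$. Then, with probability at least $1-\eta$, every randomized classifier $Q$ over $\mathcal H_{\bar m}$ satisfies*
$$\mathbb E_Qf\le J(Q)+M\ln n_y+\sum_i(m_i-1)\ln n_i-\ln\eta .$$

*Proof.* The *profile* of $h$ is the list of its cluster sizes $|h_i^{-1}(c)|$, zeros included. Let $A_\tau$ be the arithmetic mean of $e^{f(h)}$ over the hypotheses with profile $\tau$. Then $\mathbb E_SA_\tau\le1$.

Renaming the clusters of a feature, with the cell labels carried along, is a bijection of $\mathcal H_{\bar m}$ that changes no prediction. Thus $A_\tau$ does not depend on the order of the clusters, and we may assume that the last cluster of each feature is nonempty. The other $m_i-1$ sizes then lie in $\{0,\dots,n_i-1\}$ and determine the last one. This leaves at most $T=\prod_in_i^{m_i-1}$ averages. By Markov's inequality and a union bound, with probability at least $1-\eta$,
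$$A_\tau\le T/\eta\quad\text{for all }\tau .$$

Fix such a sample and any $Q$. Obtain $R$ from $Q$ by replacing each $q_i(c|x)$ with $q_i(c)$ and each $q(y|\bar c)$ with $1/n_y$. Then
$$R(h)=n_y^{-M}\prod_{i}\prod_{x\in\mathcal X_i}q_i(h_i(x))$$
is positive wherever $Q$ is, and it depends only on the profile of $h$. Hence $\mathbb E_Re^f$ is a convex combination of the $A_\tau$ and is at most $T/\eta$. Divergence is additive over independent coordinates, and each label contributes at most $\ln n_y$, so
$$D(Q\|R)\le\sum_{i,x}D\big(q_i(\cdot|x)\,\|\,q_i(\cdot)\big)+M\ln n_y=J(Q)+M\ln n_y .$$
The lemma now follows from (2). ∎

*Proof of Theorem 1.* Put $s=\sqrt{J(Q)+K}$, so that (3) reads $G(Q)\le s$. We will apply the lemma to $f=2tG-t^2$ for enough values of $t$ that one of them is within $\frac12$ of $s$.

Let $\nu=\prod_in_i$, the number of possible vectors $\bar m$, and let $k=\lceil\nu/2\rceil$. Two elementary estimates, checked at the end, are
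$$\ln k+\tfrac14\le\kappa,\qquad \sqrt K\le s\le\sqrt K+k. \tag{4}$$

For each $\bar m$ take the $k$ values $t=\sqrt K+j-\frac12$, $j=1,\dots,k$. They do not depend on the sample, so (1) allows us to apply Lemma 1 to each of the $\nu k$ pairs $(\bar m,t)$ with $\eta=\delta/(\nu k)$. Here $-\ln\eta=\sum_i\ln n_i+\ln k-\ln\delta$. Hence, with probability at least $1-\delta$, for all these pairs and all randomized classifiers $Q$ over $\mathcal H_{\bar m}$,
$$2tG(Q)-t^2\le J(Q)+K-\kappa+\ln k\le s^2-\tfrac14 .$$
By (4), one of the values of $t$ satisfies $|t-s|\le\frac12$. For this $t$,
$$2tG(Q)\le s^2+t^2-(s-t)^2=2ts .$$
Since $t>0$, we conclude that $G(Q)\le s$.

It remains to check (4). If $\nu=1$, the first estimate says $\kappa\ge\frac14$, which always holds. If $\nu\ge2$, then $k\le2\nu/3$ and $e^{1/4}<3/2$, so $\ln k+\frac14\le\ln\nu$. Also $\ln\nu\le\kappa$, because $u\le(u+1)^2/4$ for each $u=\ln n_i$.

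For the second estimate, the tangent to the logarithm at $4$ gives $\ln\nu\le\frac\nu4+\ln4-1\le\frac\nu4+\frac12$. Since $K\ge\kappa\ge\frac14$,
$$0\le J(Q)\le\sum_i n_i\ln n_i\le\nu\ln\nu\le\frac{\nu^2}4+\frac\nu2\le k^2+2k\sqrt K .$$
Adding $K$ and taking square roots completes the proof. ∎

## 5. A Bound in Terms of the Binary KL-Divergence

Lemma 1 also gives the later bound of (Seldin, 2009; Seldin & Tishby, 2010), if we allow the same external result that bound relies on. This section is not needed for Theorem 1.

Let $b=1$, and let $kl(u\|v)$ be the divergence between Bernoulli distributions with means $u$ and $v$. Maurer (2004) proves that $\mathbb E_Se^{N\,kl(\hat L(h)\|L(h))}\le2\sqrt N$ for every fixed $h$ and $N\ge8$.

**Corollary 1.** *For $b=1$ and $N\ge8$, with probability at least $1-\delta$ every randomized classifier $Q$ satisfies*
$$kl\big(\hat L(Q)\|L(Q)\big)\le\frac{J(Q)+\sum_im_i\ln n_i+M\ln n_y+\frac12\ln(4N)-\ln\delta}{N}.$$

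*Proof.* Apply Lemma 1 to each $\bar m$ with $f(h)=N\,kl(\hat L(h)\|L(h))-\ln(2\sqrt N)$ and $\eta=\delta/\nu$. Then use the joint convexity of $kl$. ∎

## 6. Discussion

The proof shares with its predecessors a count of profiles, a change of measure, and Markov's inequality. It removes three of their components.

- **The evaluation of a prior.** We never ask how many hypotheses have a given profile, so the entropy estimate for multinomial coefficients is not needed.
- **The entropy of a random partition.** Mutual information enters through its definition as a divergence. The entropy of the sampled cluster sizes does not appear, so neither its mean nor its tail has to be bounded.
- **The two general bounds.** One argument replaces the separate appeals to Occam's razor and to Maurer's theorem. The latter itself requires a reduction to Bernoulli variables, Stirling's formula, and an integral estimate.

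Corollary 1 shows that the first two savings are independent of the third. The only step added in exchange for the third is the choice of $t$, with the two estimates in (4).

As a by-product, the mutual information bound holds without the term $\frac12\ln(4N)$. Seldin and Tishby (2008) also asked whether this term can be dropped from the general PAC-Bayesian theorem. We do not settle that question, since our argument pays for the choice of $t$ with the term $\kappa$ already present in their constant.
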